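# Signature Envelopes and the Cost of Guaranteed Hamilton-Jacobi Reachability for Analytic Systems with Few Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hamilton-Jacobi reachability (HJR) certifies that a controller can reach or avoid a target against every bounded disturbance. Grid methods are exponential in the state dimension $n$. Conservative linear envelopes scale well, but they retain an error set by the nonlinearity. We determine the asymptotic cost of making a conservative envelope tight to any accuracy $\varepsilon$. We consider input-affine games on a fixed horizon, with a fixed number $m$ of inputs, a Lipschitz cost, and analytic dynamics whose derivative bounds do not depend on $n$. No convexity is assumed. We construct a finite min-max graph, common to all such dynamics, that gives the value at a state within $\varepsilon$, together with guaranteed strategies for both players. It uses

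$$\exp\exp\Big((1+o(1))\sqrt{2\ln(m+1)\,\ln(1/\varepsilon)}\Big)$$

function evaluations and $n$ times as many arithmetic operations. Even for bilinear systems, no randomized algorithm that accesses the cost through evaluations can lower the constant $2\ln(m+1)$. Under the exponential time hypothesis, a lower bound of the same form, with a smaller constant, holds for explicit single-input systems with convex cost. Linear time-invariant games in the same class require only quasi-polynomial work in $1/\varepsilon$.

## I. Introduction

Safety-critical systems are often modeled with many states but steered through few channels. Flexible structures, oscillator networks and discretized physical processes are typical examples. Verifying them calls for guarantees whose cost does not explode with the size of the model.

*Hamilton-Jacobi reachability* obtains guarantees from a zero-sum game between control and disturbance [2]. The sign of the value decides whether a target can be reached or avoided, and the solution provides a controller. On a grid, however, the work is exponential in $n$.

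The *Hopf formula* replaces the grid with a pointwise optimization for suitable linear games [3]. Sharpless, Chow and Herbert [1] carried its guarantees to nonlinear systems by bounding the linearization error on the feasible tube and assigning that error to an adversary. Later work uses lifted linear models [4], [5]. The conservativeness of such an envelope is set by the model error. This leaves a basic question: how much must one pay, in high dimension, for an envelope that is both safe and arbitrarily tight?

*Tree methods* offer one answer. They enumerate inputs instead of states, so their size is independent of $n$ but exponential in the number of time steps [6], [8]. The first-order estimate of [7] thus leads to a bound exponential in $1/\varepsilon$. Schemes based on iterated integrals approximate trajectories to higher order with longer steps [9]. In a game, long steps also deprive the players of feedback. To our knowledge, no dimension-free bound below $\exp(\varepsilon^{-\gamma})$ for every $\gamma>0$ has been established for general analytic games. Kolmogorov widths of reachable sets, a different measure of their size, are studied in [10].

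In this work the players keep a very short time step, and we merge input histories that no analytic system in the class can tell apart. The merging rule records many iterated integrals on long intervals and progressively fewer on short ones. A self-similar input shows that the rule is essentially optimal.

Our contributions, all for a fixed horizon and a fixed number of inputs, are as follows.

1. We give a two-sided $\varepsilon$-envelope and safe strategies for analytic input-affine games, at the cost stated in the abstract (Theorem 3). This cost is linear in $n$ and smaller than $n\exp(\varepsilon^{-\gamma})$, as $\varepsilon\to0$, for every $\gamma>0$.
2. We prove a lower bound on cost evaluations that matches the leading term of the double logarithm, including its constant (Theorem 4). The same law governs covering numbers of feasible sets (Corollary 2).
3. Under the exponential time hypothesis, we show that this form of growth persists for explicit bilinear dynamics with a convex cost (Corollary 3). Linear time-invariant games are quasi-polynomial (Remark 3), so nonlinearity has a definite price.

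The results are asymptotic. The constants are large, and we make no claim of practical efficiency.

## II. Preliminaries

We study systems

$$\dot\xi=f(\xi,u,d)=\sum_{i=0}^m w_i\,g_i(\xi),\qquad w=(1,u,d),\qquad \xi(0)=x\in\mathbb R^n,\tag{1}$$

on the horizon $[0,1]$. The inputs are measurable and take values in nonempty compact sets with $\mathcal U\times\mathcal D\subseteq[-1,1]^m$, $m\ge1$. Other horizons reduce to this one by rescaling, and analytic time dependence is handled by a clock state. We write $|\cdot|$ for the Euclidean norm and set

$$q=m+1,\qquad \lambda=\ln q,\qquad E=\ln(1/\varepsilon),\qquad 0<\varepsilon\le 1/3 .$$

The forward *feasible set* $\mathcal F(t)$ consists of all states $\xi(t)$ produced by inputs in the cube $[-1,1]^m$. The *feasible tube* is the union of these sets over $t\in[0,1]$.

**Assumption 1.** Trajectories exist on $[0,1]$. There are $L\ge1$ and an open convex set $\Omega$, containing the closed unit neighborhood of the feasible tube, on which the $g_i$ are smooth and

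$$\|D^jg_i(y)\|\le j!\,L^{j+1}\qquad(y\in\Omega,\ j\ge0).$$

Here $\|\cdot\|$ is the Euclidean operator norm of a multilinear map.

As in [1], the dynamics need only be bounded near the tube. Polynomial and trigonometric systems with bounded tubes satisfy the assumption, including the Van der Pol and Dubins models. In Sections II and III, $C$ and $O(\cdot)$ denote constants and bounds that depend only on $m$ and $L$.

**Running Example.** (Van der Pol chain) Consider $\ell$ oscillators,

$$\ddot y_j=(1-y_j^2)\dot y_j-3y_j+y_{j-1}+y_{j+1},\qquad y_0=y_{\ell+1}=0,$$

with $u$ added to the first equation and $d$ to the last. Since $\frac{d}{dt}|\xi|^2\le C(1+|\xi|^2)$, initial states with $|x|\le1$ have tubes in a fixed ball. Coordinatewise multiplication has operator norm at most one. Hence a single $L$ serves for every $n=2\ell$.

### A. The Hamilton-Jacobi Reachability Problem

Let $J:\mathbb R^n\to\mathbb R$ be 1-Lipschitz, with target $\{J\le0\}$. A strategy $\mathfrak d$ maps control signals to disturbance signals. It is *non-anticipative* if controls that agree a.e. on $[0,t]$ receive responses that agree a.e. on $[0,t]$. The *Reach* and *Avoid* values [11] are

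$$V(x)=\sup_{\mathfrak d}\inf_{u(\cdot)}J(\xi(1)),\qquad V^-(x)=\inf_{\mathfrak d}\sup_{u(\cdot)}J(\xi(1)).$$

We write $\mathcal R=\{V<0\}$ and $\mathcal R^-=\{V^-\le0\}$. The *Avoid* value is the negative of the *Reach* value for $-J$, so it suffices to treat $V$.

We count evaluations of $f$ and $J$, and arithmetic operations on real numbers. The input sets are accessed through lists. For $\tau=1/M$, we are given $\hat{\mathcal U}$ and $\hat{\mathcal D}$, with coordinates in $\tau\mathbb Z\cap[-1,1]$, within Hausdorff distance $\tau$ of $\mathcal U$ and $\mathcal D$ in the maximum norm. Each listed point is paired with an admissible point within distance $\tau$.

### B. Signatures of Inputs

Let $\mathbf e_0,\dots,\mathbf e_m$ be noncommuting symbols, and identify $w$ with $\sum_iw_i\mathbf e_i$. For a word $\alpha=\alpha_1\cdots\alpha_k$, put $\mathbf e_\alpha=\mathbf e_{\alpha_1}\cdots\mathbf e_{\alpha_k}$. The *signature* of $w$ on an interval $I$ is the formal series

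$$S_I=1+\sum_{|\alpha|\ge1}S_{I,\alpha}\mathbf e_\alpha,\qquad S_{I,\alpha}=\int_{t_1<\dots<t_k\text{ in }I}w_{\alpha_1}(t_1)\cdots w_{\alpha_k}(t_k)\,dt .$$

Let $S_I^k$ be its part of degree $k$, and let $|\cdot|_1$ be the sum of absolute coefficients. If $I'$ immediately follows $I$, then [12]

$$S_{I\cup I'}=S_IS_{I'},\qquad |S_I^k|_1\le\frac{(q|I|)^k}{k!}.\tag{2}$$

The running signature $S(t)=S_{[0,t]}$ solves $\dot S=Sw$.

We need the Chen-Fliess expansion [13] with constants independent of $n$. Define $c_i=g_i$ and $c_{i\alpha}=Dc_\alpha\,g_i$, and let $\Lambda=2L^2$.

**Lemma 1.** *Under Assumption 1, $|c_\alpha|\le|\alpha|!\,\Lambda^{|\alpha|}$ on $\Omega$. If $I=[t,t']$ and $\Lambda q|I|<1$, every feasible trajectory satisfies*

$$\xi(t')=\xi(t)+\sum_{|\alpha|\ge1}c_\alpha(\xi(t))\,S_{I,\alpha}.$$

*Proof.* Let $G(z)=L/(1-Lz)$, so that $\|D^jg_i\|\le G^{(j)}(0)$. Put $G_1=G$ and $G_{k+1}=G_k'G$. The Leibniz rule and induction give $\|D^jc_\alpha\|\le G_{|\alpha|}^{(j)}(0)$ for all $j$. Explicitly,

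$$G_k(z)=(2k-3)!!\,L^{2k-1}(1-Lz)^{-(2k-1)},$$

so $G_k(0)\le k!\Lambda^k$. Now iterate the fundamental theorem of calculus along $\xi$. The remainder after degree $k$ is at most $(\Lambda q|I|)^{k+1}$, which tends to zero. ∎

The lower bound uses two classical facts. Let $\mathfrak L_k$ be the degree-$k$ part of the Lie algebra generated by the $\mathbf e_i$. Write $\operatorname{ad}_\alpha y=[\mathbf e_{\alpha_1},[\dots,[\mathbf e_{\alpha_k},y]\dots]]$.

**Theorem 1** (Witt; Dynkin-Specht-Wever; see [14]). *For all large $k$, $\dim\mathfrak L_k\ge q^k/(2k)$. Every $y=\sum_{|\alpha|=k}\sum_i y_{\alpha i}\mathbf e_{\alpha i}$ in $\mathfrak L_{k+1}$ satisfies*

$$y=\frac1{k+1}\sum_{|\alpha|=k}\sum_{i=0}^m y_{\alpha i}\operatorname{ad}_\alpha\mathbf e_i .$$

## III. Safe Envelopes with Signatures

We first compress input histories into short codes. We then solve the game on those codes and transfer its strategies to the true system.

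### A. The Multiscale Code

Fix an integer $p\ge1$ and let $K=\lceil2\Lambda q(p+1)\rceil$. For $0\le j\le p$, the intervals of *depth* $j$ are the $Kq^j$ equal subintervals of $[0,1]$. The *code* of an input at time $t$ is the list

$$\big(S_{I\cap[0,t],\alpha}\ :\ I\text{ has depth }j,\ \ 1\le|\alpha|\le p-j,\ \ 0\le j\le p\big).\tag{3}$$

Each depth contributes at most $2Kq^p$ numbers, so the code has $O(p^2q^p)$ entries.

**Theorem 2.** *Under Assumption 1, two inputs in the cube with the same code at time $t$ lead from $x$ to states at time $t$ whose distance is at most*

$$\delta_p=2K\,e^{qL^2+p}\,q^{-p(p-1)/2}.$$

The exponent is quadratic in $p$ because the gains at different depths multiply. Agreement through degree $s$ on the children of an interval reduces the relative error on that interval by roughly $q^{-s}$. Passing through all depths collects this factor for $s=0,\dots,p-1$.

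*Proof.* Set every component of both inputs, including $w_0$, to zero after time $t$. This freezes the trajectories and preserves (2) and Lemma 1. Denote the two signatures by $S$ and $S'$. We claim that every interval $I$ of depth $j$ satisfies

$$k!\,|S_I^k-S_I'^k|_1\le\eta_j\big((p+1)q|I|\big)^k\qquad(k\ge0),\tag{4}$$

where $\eta_p=2$ and $\eta_{j-1}=e\,q^{-(p-j)}\eta_j$.

At depth $p$, this follows from (2). Assume it holds at depth $j\ge1$, and let $I$ have children $I_1,\dots,I_q$ at that depth. By (2),

$$S_I-S'_I=\sum_{c=1}^q S_{I_1\cup\dots\cup I_{c-1}}\,(S_{I_c}-S'_{I_c})\,S'_{I_{c+1}\cup\dots\cup I_q}.$$

The middle factor vanishes through degree $p-j$, since the codes agree. The outer intervals have total length at most $|I|$, and $q|I_c|=|I|$. Therefore

$$k!\,|S_I^k-S_I'^k|_1\le q\,\eta_j|I|^k\sum_{i>p-j}\binom ki(p+1)^iq^{k-i}.$$

Put $\theta=qp/(p+1)\ge1$. The sum is at most

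$$\theta^{-(p-j+1)}\big(\theta(p+1)+q\big)^k=\theta^{-(p-j+1)}\big((p+1)q\big)^k .$$

Moreover,

$$q\,\theta^{-(p-j+1)}=q^{-(p-j)}(1+1/p)^{p-j+1}\le e\,q^{-(p-j)}.$$

This proves (4), with $\eta_0=2e^pq^{-p(p-1)/2}$.

Now apply the two inputs on one interval of depth zero, starting from the same feasible state. By Lemma 1 and (4), the resulting states differ by at most

$$\eta_0\sum_{k\ge1}\big(\Lambda(p+1)q/K\big)^k\le\eta_0 .$$

Replace one input by the other, one such interval at a time. Every intermediate trajectory is feasible. Since $f$ is $qL^2$-Lipschitz on $\Omega$, Gronwall's inequality shows that each of the $K$ replacements moves the final state by at most $e^{qL^2}\eta_0$. ∎

### B. The Game on Codes

The code can be updated as the input arrives. The players can therefore react at every short time step, while the game remembers only (3). This gives the principal algorithmic result.

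**Theorem 3.** *Suppose Assumption 1 holds and $J$ is 1-Lipschitz. A deterministic algorithm computes a number $W(x)$ and two sampled state-feedback strategies with memory such that:*

1. *the control strategy ensures $J(\xi(1))\le W(x)+\varepsilon$ against every measurable disturbance;*
2. *the disturbance strategy ensures $J(\xi(1))\ge W(x)-\varepsilon$ against every measurable control.*

*In particular, $|V(x)-W(x)|\le\varepsilon$. The algorithm uses at most*

$$B(\varepsilon)=\exp\Big(CE^{5/2}e^{\sqrt{2\lambda E}}\Big)\tag{5}$$

*evaluations of $f$ and $J$, and at most $nB(\varepsilon)$ arithmetic operations. Its underlying graph depends only on $m,L,\varepsilon$ and the input sets.*

No derivative of $f$ is evaluated. The transfer of strategies uses the extremal shift of Krasovskii and Subbotin [15], in which the real state is steered toward a simulated guide.

*Proof.* **Parameters.** Let $p$ be the least integer with $\delta_p\le\varepsilon/2$. Since $\ln\delta_p=-\lambda p^2/2+O(p)$,

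$$p\le\sqrt{2E/\lambda}+C.$$

Let $M$ be the least multiple of $Kq^p$ exceeding $C_0\varepsilon^{-2}$, where $C_0$ is a sufficiently large constant. Then $M=O(\varepsilon^{-2})$. Set $\tau=1/M$ and $t_j=j\tau$.

A *lattice input* is constant on each step, with values in $\hat{\mathcal U}\times\hat{\mathcal D}$. Its Euler iterates are

$$z_0=x,\qquad z_{j+1}=z_j+\tau f(z_j,\hat u_j,\hat d_j).$$

They stay within $C\tau$ of its exact trajectory, and hence in $\Omega$.

**The graph.** The nodes in layer $j$ are the codes of lattice inputs at time $t_j$. Each step lies within one interval of each depth. By (2), a node $c$ and a move $(\hat u,\hat d)$ therefore determine a unique successor $c\cdot(\hat u,\hat d)$.

The signature of one step is $\exp(\tau w)$. A degree-$k$ entry of a code is thus an integer multiple of $\tau^{2k}/k!$. Its absolute value is at most $1/k!$, so it has at most $3M^{2p}$ possible values. The logarithm of the number of nodes in a layer is consequently

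$$O(p^2q^p\cdot p\ln M)=O\big(E^{5/2}e^{\sqrt{2\lambda E}}\big).$$

There are $M+1$ layers, and each node has at most $(2M+1)^m$ outgoing edges.

Construct the graph forward, sorting each layer to merge equal codes. Choose one incoming edge for each node other than the root. Let $z(c)$ be the Euler iterate along the chosen path to $c$, which costs one evaluation of $f$ per node. By Theorem 2, the Euler iterate $z_j$ of *any* lattice input leading to $c$ satisfies

$$|z_j-z(c)|\le\delta_p+C\tau.\tag{6}$$

Define

$$W_M(c)=J(z(c)),\qquad W_j(c)=\min_{\hat u\in\hat{\mathcal U}}\max_{\hat d\in\hat{\mathcal D}}W_{j+1}\big(c\cdot(\hat u,\hat d)\big),\tag{7}$$

and let $W(x)$ be the value at the root. All of this work fits within the stated bounds.

**The controller.** At time $t_j$, the controller observes $x_j=\xi(t_j)$. It stores the code $c_j$ and the Euler iterate $z_j$ of a virtual lattice input. Put $\Delta_j=x_j-z_j$.

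The function $\Delta_j\cdot f(x_j,u,d)$ is the sum of an affine function of $u$ and an affine function of $d$. Let $u^*\in\hat{\mathcal U}$ minimize the first, and let $\hat d\in\hat{\mathcal D}$ maximize the second. Let $\hat u$ attain the minimum in (7).

The controller applies the admissible input paired with $u^*$ for one step, and advances the virtual input by $(\hat u,\hat d)$. Then $W_j(c_j)$ is nonincreasing in $j$.

The average of the real disturbance over the step is within $\tau$ of some $\tilde d\in\operatorname{conv}\hat{\mathcal D}$. Hence

$$\Delta_{j+1}=\Delta_j+\tau\big[f(x_j,u^*,\tilde d)-f(x_j,\hat u,\hat d)\big]+\tau\big[f(x_j,\hat u,\hat d)-f(z_j,\hat u,\hat d)\big]+O(\tau^2).$$

The first bracket is bounded and has nonpositive inner product with $\Delta_j$. The second has norm at most $C|\Delta_j|$. It follows that

$$|\Delta_{j+1}|^2\le(1+C\tau)|\Delta_j|^2+C\tau^2.\tag{8}$$

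Since $\Delta_0=0$, we have $|\Delta_j|\le C\sqrt\tau$ for all $j$. Together with (6), and for $C_0$ large, this gives

$$J(\xi(1))\le W_M(c_M)+\delta_p+C\sqrt\tau\le W(x)+\varepsilon .$$

Against any non-anticipative $\mathfrak d$, the rule defines a control signal step by step. Thus $V(x)\le W(x)+\varepsilon$.

**The disturbance.** Now let $d^*\in\hat{\mathcal D}$ minimize, and $\hat u\in\hat{\mathcal U}$ maximize, the respective parts of $\Delta_j\cdot f(x_j,u,d)$. Let $\hat d$ be a best response to $\hat u$ in (7). Apply the admissible input paired with $d^*$, and advance the virtual input by $(\hat u,\hat d)$.

Inequality (8) holds as before, while $W_j(c_j)$ is now nondecreasing. Thus $J(\xi(1))\ge W(x)-\varepsilon$. This rule is non-anticipative, so $V(x)\ge W(x)-\varepsilon$. ∎

The two-sided estimate gives conservative sets with a prescribed margin. Let $W^-$ be the negative of the output for the cost $-J$.

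**Corollary 1.** (Safe envelopes) *Among initial states satisfying Assumption 1 with a common $L$,*

$$\{V<-2\varepsilon\}\subseteq\{W<-\varepsilon\}\subseteq\mathcal R,\qquad \mathcal R^-\subseteq\{W^-\le\varepsilon\}\subseteq\{V^-\le2\varepsilon\}.$$

*For every disturbance, the corresponding controller ends in the target when $W<-\varepsilon$, and outside it when $W^->\varepsilon$.*

*Proof.* Apply Theorem 3 to $J$ and to $-J$. ∎

In the running example, one graph therefore serves every chain length and every initial state in the unit ball.

**Remark 1.** (Reachable tubes) Theorem 3 also holds for the cost $\min_tJ(\xi(t))$. In (7), take the minimum of $J(z(c))$ and the continuation value. Under the control strategy, $W_j(c_j)$ does not increase until it equals $J(z(c_j))$. Under the disturbance strategy, $J(z(c_j))\ge W_j(c_j)\ge W(x)$ at every step. Estimates (6) and (8) hold in all layers, and the state moves by at most $C\tau$ between samples. The cost $\max_tJ(\xi(t))$ is treated symmetrically.

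**Remark 2.** (Antagonistic error) Suppose the true dynamics contain an additional $n$-dimensional error of norm at most $\delta^*$, as in [1]. For $\delta^*\le1/C$, the state remains in $\Omega$, and (8) acquires a term $C\tau(\delta^*)^2$. The same controller then guarantees $W+\varepsilon+C\delta^*$. The analytic model may therefore be an approximation of the true system.

**Remark 3.** (Linear games) Suppose $g_0$ is affine with matrix $A$ and the other $g_i$ are constant. The input contributes

$$\sum_{i\ge1}\sum_{j\ge0}A^jg_i\,S_{[0,t],\,i0^j}$$

to $\xi(t)$, where $i0^j$ is the letter $i$ followed by $j$ zeros. Keeping $j\le CE$ leaves an error below $\varepsilon/4$. These $O(E)$ entries can be updated by (2), and each takes $\exp(O(E^2))$ values on lattice inputs. Using them as the code reduces (5) to $\exp(O(E^3))$.

## IV. A Matching Lower Bound in a Bilinear System

We now show that the gap between Remark 3 and Theorem 3 is unavoidable.

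**Theorem 4.** *Fix $m\ge1$ and $\gamma>0$. For every sufficiently small $\varepsilon$, there is a bilinear system satisfying Assumption 1 with $L=1$, with $\mathcal U=[-1,1]^m$, no disturbance, and $n\le2q\,e^{\sqrt{2\lambda E}}$, that has the following property.*

*Suppose a randomized algorithm knows the system and its initial state $x$, and accesses $J$ through evaluations. If it estimates $V(x)$ within $\varepsilon$ with probability at least $2/3$ for every 1-Lipschitz $J$, then in the worst case it makes at least*

$$\exp\exp\big((1-\gamma)\sqrt{2\lambda E}\big)$$

*evaluations.*

The state of this system is a truncated signature. We construct an input along which its linearization moves efficiently in about $q^k/k$ directions. A volume argument then converts that linear information into many separated states of the nonlinear system.

Fix an integer $r\ge1$, and put

$$Q=1+q+\dots+q^r\le2q^r,\qquad \lambda_r=\lambda+\frac{\ln4}{r}.$$

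Constants in this section depend only on $m$ and $r$. Let $T_k$ be the algebra of series truncated above degree $k$, with the words as an orthonormal basis.

### A. A Self-Similar Input

Recursive cancellation of low-order terms is familiar from Prouhet-type constructions of words with equal subword counts [16]. Here we need to isolate every word of a given length, with control of the weights.

**Lemma 2.** *For every multiple $k$ of $r$, there is a piecewise constant input $\bar w:[0,1]\to\{1\}\times[-\frac12,\frac12]^m$ whose running signature $S(t)$ has the following property. For each word $\alpha$ of length $k$, some step function $\varphi_\alpha$ satisfies*

$$\int_0^1\varphi_\alpha(t)S(t)\,dt=\mathbf e_\alpha+(\text{terms of degree}>k),\qquad \|\varphi_\alpha\|_\infty\le A_k,\tag{9}$$

*where $A_k\ge1$ and $\ln A_k\le\lambda_rk^2/2+O(k)$.*

*Proof.* Put $\rho=1/(2Q)$. A *connector* is a piecewise constant input of duration at most $\rho$, with rational data and values in $\{1\}\times[-\frac12,\frac12]^m$.

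First, signatures of connectors span $T_r$. To see this, let $v_0=\mathbf e_0$ and $v_i=\mathbf e_0+\mathbf e_i/2$ for $i\ge1$. The span contains $\exp(t_1v_{i_1})\cdots\exp(t_jv_{i_j})$ for all small positive rational $t_1,\dots,t_j$. It therefore contains every coefficient of this polynomial in the $t$'s, including $1$ and $v_{i_1}\cdots v_{i_j}$. These elements span $T_r$, whose dimension is $Q$.

Next, let $X$ belong to the compact set

$$\mathcal K=\{X\in T_r:\ X^0=1,\ |X^j|_1\le q^j\text{ for all }j\}.$$

We can choose connector signatures $R_1,\dots,R_Q$ so that

$$G_1=R_1,\qquad G_j=G_{j-1}XR_j\quad(2\le j\le Q)\tag{10}$$

form a basis of $T_r$. Indeed, left multiplication by $G_{j-1}X$ is invertible, so some $R_j$ puts $G_j$ outside the span of its predecessors.

The same connectors work, with a bounded inverse basis matrix, on a neighborhood of $X$. By compactness, finitely many lists of connectors suffice for all of $\mathcal K$. Thus there is a constant $C_r\ge1$ such that, for every $X\in\mathcal K$, one of the lists gives

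$$\mathbf e_\beta=\sum_{j=1}^Qa_{\beta j}G_j\ \text{ in }T_r,\qquad |a_{\beta j}|\le C_r\qquad(|\beta|=r).\tag{11}$$

We now argue by induction on $k$. For $k=0$, take $\bar w=\mathbf e_0$, $\varphi_\emptyset=1$ and $A_0=1$.

Given the input for $k$, form its compressed copy $t\mapsto\bar w(t/\rho)$ on $[0,\rho]$, with running signature $\tilde S(t)$. Compression multiplies degree $j$ by $\rho^j$, so

$$Y_\alpha:=\rho^{-(k+1)}\int_0^\rho\varphi_\alpha(t/\rho)\tilde S(t)\,dt=\mathbf e_\alpha+(\text{terms of degree}>k).$$

The truncation of $X=\tilde S(\rho)$ lies in $\mathcal K$. Choose connectors for it as above.

The new input consists of the first connector, a compressed copy, the second connector, another copy, and so on, with $Q$ copies in all. Its duration is at most $2Q\rho=1$, and we pad it with $\mathbf e_0$. During the $j$-th copy, its running signature is $G_j\tilde S(t)$, where $t$ is local time and (10) is now read without truncation.

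For $|\beta|=r$, define $\varphi_{\beta\alpha}$ to be $a_{\beta j}\rho^{-(k+1)}\varphi_\alpha(t/\rho)$ on the $j$-th copy, and zero elsewhere. By (11), its integral against the new running signature is

$$\Big(\sum_ja_{\beta j}G_j\Big)Y_\alpha=\mathbf e_{\beta\alpha}+(\text{terms of degree}>k+r).$$

We may therefore take $A_{k+r}=C_r(2Q)^{k+1}A_k$. Summing logarithms gives

$$\ln A_k\le\frac{\ln(2Q)}{r}\,\frac{k^2}{2}+O(k).$$

Finally, $\ln(2Q)/r\le\lambda_r$. ∎

### B. From the Linearization to the Feasible Set

Let $k\ge1$ be a multiple of $r$, and let $N=\dim\mathfrak L_{k+1}\le q^{k+1}$. Identify $\mathfrak L_{k+1}$ isometrically with $\mathbb R^N$, and let $\Pi$ be the orthogonal projection of $T_{k+1}$ onto it. Write $S[w]\in T_{k+1}$ for the truncated signature of $w$ on $[0,1]$.

**Lemma 3.** *The set of all $\Pi S[w]$, for inputs in the cube, has volume at least $\sigma^N$ in $\mathbb R^N$, where*

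$$\ln(1/\sigma)\le\lambda_rk^2/2+O(k).$$

*Proof.* Take $\bar w$ from Lemma 2. By variation of constants, the derivative of $S[w]$ at $\bar w$ in a direction $\psi$ is

$$\Big(\int_0^1S(t)\psi(t)S(t)^{-1}dt\Big)S(1).$$

Also,

$$S(t)\,y\,S(t)^{-1}=\sum_\beta S_{[0,t],\beta}\operatorname{ad}_\beta y,$$

because the two sides, as operators on $y$, solve the same linear differential equation. By (9), the derivative in the direction $\varphi_\alpha\mathbf e_i$ is therefore exactly $\operatorname{ad}_\alpha\mathbf e_i$ in $T_{k+1}$.

Only directions with $i\ge1$ are admissible, since $w_0=1$. They suffice because

$$\operatorname{ad}_{\alpha'j}\mathbf e_0=-\operatorname{ad}_{\alpha'0}\mathbf e_j,$$

and both sides vanish for $j=0$. Theorem 1 thus gives a linear map $y\mapsto\psi_y$ on $\mathfrak L_{k+1}$ such that $\psi_y$ has no $\mathbf e_0$ component, the derivative in direction $\psi_y$ is $y$, and every component of $\psi_y$ is bounded by

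$$A_k|y|_1\le A_kq^{(k+1)/2}|y|.$$

Put $b=(2A_kq^{k+1})^{-1}$. For $y\in[-b,b]^N$, the input $\bar w+\psi_y$ lies in the cube. Define

$$F(y)=\Pi\big(S[\bar w+\psi_y]-S[\bar w]\big).\tag{12}$$

This is a polynomial map of degree at most $k+1$, with $F(0)=0$ and $DF(0)=I$.

We bound its image by a standard combination of degree and volume estimates; see [17] for such methods. A univariate polynomial $P$ of degree at most $D$ satisfies

$$|P(0)|\le\frac{(D+1)^2}{b}\int_0^b|P|.$$

This follows by expanding in Legendre polynomials, which are bounded by one, and using $\sum_{j\le D}(2j+1)=(D+1)^2$. Apply the inequality in each variable to $\det DF$, whose degree is at most $Nk$. We obtain

$$\int_{[0,b]^N}|\det DF|\ge\Big(\frac b{(Nk+1)^2}\Big)^N.$$

By Bézout's inequality, each point has at most $(k+1)^N$ preimages at which $DF$ is invertible. The area formula now gives

$$\operatorname{vol}F([0,b]^N)\ge\sigma^N,\qquad \sigma=\frac b{(k+1)(Nk+1)^2}.$$

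Since $\ln(1/\sigma)=\ln A_k+O(k)$, the lemma follows. ∎

*Proof of Theorem 4.* In $T_{k+1}$, consider the bilinear system

$$\dot\xi=\kappa\,\xi w,\qquad \xi(0)=1,\qquad \kappa=\frac1{8q}.\tag{13}$$

Right multiplication by $\mathbf e_i$ has norm at most one, so $|\xi(t)|\le e^{1/8}$. Assumption 1 holds with $L=1$ on the ball of radius three. Moreover, $\Pi\xi(1)=\kappa^{k+1}\Pi S[w]$.

Choose a maximal $(\sigma/4)$-separated subset, in the maximum norm, of the set in Lemma 3. Cubes of side $\sigma/2$ around its points cover that set, so it has at least $2^N$ points. Hence $\mathcal F(1)$ contains $2^N$ states at mutual distance at least $\kappa^{k+1}\sigma/4$.

For a suitable constant $C$, this distance exceeds $6\varepsilon$ whenever $\lambda_rk^2/2+Ck\le E$. Take the largest such multiple $k$ of $r$. Then

$$\sqrt{2E/\lambda_r}-O(1)\le k\le\sqrt{2E/\lambda}.$$

The upper bound gives $n\le2q^{k+1}\le2q\,e^{\sqrt{2\lambda E}}$. The lower bound and Theorem 1 give

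$$\ln N\ge\sqrt{\lambda/\lambda_r}\,\sqrt{2\lambda E}-O(\ln E).\tag{14}$$

For each of the separated states $v$, define

$$J_v(z)=\min\{|z-v|,3\varepsilon\}-\tfrac32\varepsilon,\qquad\text{and let}\quad J_\emptyset\equiv\tfrac32\varepsilon .$$

The value is $-\frac32\varepsilon$ for every $J_v$, and $\frac32\varepsilon$ for $J_\emptyset$. No output is within $\varepsilon$ of both. At any query point, at most one $J_v$ differs from $J_\emptyset$.

Suppose the algorithm makes at most $T$ evaluations. Choose $v$ uniformly, and run the algorithm on $J_v$ and $J_\emptyset$ with the same random choices. The runs differ with probability at most $T2^{-N}$. Correctness on both costs requires

$$\tfrac23\le\tfrac13+T2^{-N},$$

so $T\ge2^N/3$. Choose $r$ with $\sqrt{\lambda/\lambda_r}>1-\gamma$, and apply (14) for small $\varepsilon$. ∎

The two constructions also measure the largest possible feasible set.

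**Corollary 2.** (Size of feasible sets) *Fix $m$ and $L$. Let $\mathcal N(\varepsilon)$ be the largest number of radius-$\varepsilon$ balls needed to cover $\mathcal F(1)$, over all dimensions and all systems satisfying Assumption 1. Then*

$$\ln\ln\mathcal N(\varepsilon)=(1+o(1))\sqrt{2\ln(m+1)\ln(1/\varepsilon)}\qquad(\varepsilon\to0).$$

*Proof.* Build the graph of Theorem 3 for the full input cube. Replace any input by its rounded averages on the time steps. The resulting Euler iterate is within $C\tau$ of the true endpoint. By (6), the terminal points $z(c)$ therefore form an $\varepsilon$-cover. The separated states in the proof of Theorem 4 give the lower bound. ∎

### C. Explicit Dynamics and Convex Costs

Theorem 4 hides a small target from the algorithm. The same form of growth persists when all data are known and the cost is convex, as in the Hopf setting. We use the exponential time hypothesis (ETH) [19], which implies that 3-SAT has no deterministic algorithm subexponential in the number of variables.

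**Corollary 3.** *Assume ETH. Consider rational bilinear systems satisfying Assumption 1 with $L=1$, with one control in $[-1,1]$ and no disturbance. Let $J(z)=|Pz|$ for a rational matrix with $\|P\|\le1$. There is $c>0$ such that no deterministic algorithm approximates $V(x)$ within $\varepsilon$ on all these instances in time*

$$\operatorname{poly}(\text{input length})\cdot\exp\exp\big(c\sqrt{\ln(1/\varepsilon)}\big).$$

*Proof.* We reduce from one-in-three satisfiability, which is NP-complete [18]. Consider an instance with at most $\nu$ variables and $\nu$ clauses. Take $m=r=1$, and choose $k=O(\ln\nu)$ with $N\ge\nu$. The input $\bar w$ has $\exp(O(k))$ pieces and is built from a fixed finite list of rational connectors. Thus $S[\bar w]$ is rational and computable in time polynomial in $\nu$.

The map (12) satisfies $\|D^2F\|\le C(A_kq^{k+1})^2=\exp(O(k^2))$ on $|y|\le b$. Since $DF(0)=I$, the contraction mapping theorem shows that its image contains a ball about zero of rational radius $b'\le1$, with $\ln(1/b')=O(k^2)$.

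Use Gram-Schmidt and rational rescaling to compute orthogonal vectors $h_1,\dots,h_\nu\in\mathfrak L_{k+1}$ with rational word coordinates and norms in $[1,2]$. Put $a=b'/\nu$ and

$$\zeta_i(\xi)=\big\langle h_i,\ \kappa^{-(k+1)}\xi-S[\bar w]\big\rangle.$$

Every vector $\sum_i\pm a\,h_i/|h_i|^2$ lies in that ball. Hence system (13) can reach every sign pattern $\zeta\in\{-a,a\}^\nu$.

Form the polynomials $\zeta_i^2-a^2$. For each clause, also form $\pm\zeta_i\pm\zeta_j\pm\zeta_l+a$, with the signs of its literals. If the instance is satisfiable, all these polynomials vanish at some feasible state.

If it is unsatisfiable, then at every state one of them has absolute value at least $a^2/4$. Otherwise each $\zeta_i$ would be within $a/4$ of $\pm a$. The resulting assignment violates a clause, whose polynomial then has absolute value at least $2a-3a/4>a^2/4$, a contradiction.

The degree-zero coordinate of $\xi$ is always one, so these polynomials are linear functions of $z=\xi\otimes\xi$. The state $z$ follows a bilinear system of dimension $\operatorname{poly}(\nu)$. Its matrices have norm at most $2\kappa$, and $|z|\le e^{1/4}$, so Assumption 1 again holds with $L=1$.

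Stack the linear functions into a matrix $P$, and divide by a factor $\operatorname{poly}(\nu)$ to obtain $\|P\|\le1$. Then $V=0$ for satisfiable instances, and $V\ge\exp(-C\ln^2\nu)$ otherwise. An accuracy with $E=O(\ln^2\nu)$ distinguishes the two cases.

The supposed algorithm would decide the instance in time $\operatorname{poly}(\nu)\exp(\nu^{O(c)})$. For small enough $c$, composing with the polynomial reduction from 3-SAT contradicts ETH. ∎

## V. Conclusion

For analytic input-affine games with a fixed horizon, fixed derivative bounds and a fixed number of inputs, conservative HJR envelopes can be made arbitrarily tight at a cost linear in the state dimension. In the evaluation model, the double logarithm of the optimal worst-case number of evaluations is asymptotic to $\sqrt{2\ln(m+1)\ln(1/\varepsilon)}$. Bilinear systems already attain this rate, while linear time-invariant games need only quasi-polynomial work.

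The optimal constant for convex costs remains open. So does the treatment of structured systems, such as large pursuit teams, whose number of inputs grows with $n$.

## References

[1] W. Sharpless, Y. T. Chow, and S. Herbert, "Conservative linear envelopes for nonlinear, high-dimensional, Hamilton-Jacobi reachability," arXiv:2403.14184.

[2] I. M. Mitchell, A. M. Bayen, and C. J. Tomlin, "A time-dependent Hamilton-Jacobi formulation of reachable sets for continuous dynamic games," *IEEE Trans. Autom. Control*, vol. 50, 2005.

[3] J. Darbon and S. Osher, "Algorithms for overcoming the curse of dimensionality for certain Hamilton-Jacobi equations arising in control theory and elsewhere," *Res. Math. Sci.*, vol. 3, 2016.

[4] W. Sharpless, Y. T. Chow, and S. Herbert, "State-augmented linear games with antagonistic error for high-dimensional, nonlinear Hamilton-Jacobi reachability," *Proc. IEEE CDC*, 2024.

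[5] S. Sutavani and U. Vaidya, "Spectral Koopman-Hopf formula for reachability with adversary," arXiv:2609.06878.

[6] A. Alla, M. Falcone, and L. Saluzzi, "An efficient DP algorithm on a tree-structure for finite horizon optimal control problems," *SIAM J. Sci. Comput.*, vol. 41, 2019.

[7] L. Saluzzi, A. Alla, and M. Falcone, "Error estimates for a tree structure algorithm solving finite horizon control problems," arXiv:1812.11194.

[8] M. Kearns, Y. Mansour, and A. Y. Ng, "A sparse sampling algorithm for near-optimal planning in large Markov decision processes," *Mach. Learn.*, vol. 49, 2002.

[9] L. Grüne and P. E. Kloeden, "Higher order numerical schemes for affinely controlled nonlinear systems," *Numer. Math.*, vol. 89, 2001.

[10] A. Zuyev, L. Feng, and P. Benner, "Estimates of the Kolmogorov n-width for nonlinear transformations with application to distributed-parameter control systems," arXiv:2403.06029.

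[11] L. C. Evans and P. E. Souganidis, "Differential games and representation formulas for solutions of Hamilton-Jacobi-Isaacs equations," *Indiana Univ. Math. J.*, vol. 33, 1984.

[12] K.-T. Chen, "Integration of paths, geometric invariants and a generalized Baker-Hausdorff formula," *Ann. of Math.*, vol. 65, 1957.

[13] M. Fliess, "Fonctionnelles causales non linéaires et indéterminées non commutatives," *Bull. Soc. Math. France*, vol. 109, 1981.

[14] C. Reutenauer, *Free Lie Algebras*. Oxford Univ. Press, 1993.

[15] N. N. Krasovskii and A. I. Subbotin, *Game-Theoretical Control Problems*. Springer, 1988.

[16] M. Dudík and L. J. Schulman, "Reconstruction from subsequences," *J. Combin. Theory Ser. A*, vol. 103, 2003.

[17] Y. Yomdin and G. Comte, *Tame Geometry with Application in Smooth Analysis*. Springer, 2004.

[18] T. J. Schaefer, "The complexity of satisfiability problems," *Proc. ACM STOC*, 1978.

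[19] R. Impagliazzo and R. Paturi, "On the complexity of k-SAT," *J. Comput. Syst. Sci.*, vol. 62, 2001.
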